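# The order of convergence of SQP for elliptic optimal control problems whose active sets are not separated

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study the SQP method for semilinear elliptic control problems in two and three dimensions with a quadratic control cost, control constraints, and a mixed or pure state constraint. The active sets may touch or overlap. We assume a second-order sufficient condition and, for pure state constraints, a linearized Slater condition. If the subproblem solutions are taken near the optimum, the method converges locally Q-superlinearly in the primal variables, even when the multipliers are not unique. For mixed constraints, the order is at least $1+\alpha$ if the set where both constraints are within $\sigma$ of being active has measure $O(\sigma^\alpha)$, $0<\alpha\le1$. This exponent is optimal for every $\alpha\in(0,1)$ in three dimensions and every $\alpha\in[1/3,1)$ in two. Without the measure condition, a three-dimensional example has R-order exactly one.

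**Keywords:** optimal control, sequential quadratic programming, mixed control-state constraints, state constraints, order of convergence, unique continuation.

## 1. Introduction

We ask how fast the sequential quadratic programming (SQP) method converges for the problem

$$\text{Minimize } f(y,u):=\int_\Omega\psi(\xi,y)\,d\xi+\frac\nu2\|u-u_d\|^2_{L^2(\Omega)}\tag{P}$$

subject to $u\in L^2(\Omega)$, the state equation

$$Ay+d(\xi,y)=u\ \text{ in }\Omega,\qquad y=0\ \text{ on }\partial\Omega,\tag{1.1}$$

and the constraints

$$u\in U_{ad},\qquad \varepsilon u+y\ge y_c\ \text{ in }\Omega.\tag{1.2}$$

Here $\Omega\subset\mathbb R^N$ with $N\in\{2,3\}$. We treat mixed constraints (M) and pure state constraints (S):

- **(M)** $\varepsilon>0$, $U_{ad}=\{u\ge0\}$ and $y_c\in L^\infty(\Omega)$.
- **(S)** $\varepsilon=0$, $U_{ad}=\{u_a\le u\le u_b\}$ with measurable, possibly infinite bounds, and $y_c\in C(\overline\Omega)$ is negative on $\partial\Omega$.

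The classical analysis of SQP in function spaces uses strong regularity of the optimality system (Robinson, 1980; Alt, 1990; Tröltzsch, 1999). For control constraints alone, Casas and Mateos (2025) obtain quadratic convergence from no-gap second-order conditions and strict complementarity.

The closest result to ours is that of Griesse, Metla and Rösch (2010). They prove quadratic convergence to a solution $(y^*,u^*)$ in case (M), provided that the security sets

$$S_1^\sigma=\{u^*\le\sigma\},\qquad S_2^\sigma=\{\varepsilon u^*+y^*-y_c\le\sigma\}$$

are disjoint for some $\sigma>0$. This separation comes from the stability theory of Malanowski (2001) and Alt et al. (2010), and it makes the multipliers unique and Lipschitz stable. In case (S), second-order conditions and some stability results are available (Casas, de los Reyes and Tröltzsch, 2008; Griesse, 2006). We know of no published convergence rate for SQP, in either case, that allows the active sets to meet arbitrarily.

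In finite dimensions, SQP converges quadratically if the multiplier is unique and a second-order sufficient condition holds (Bonnans, 1994). With nonunique multipliers, a step may reduce the error only by a fixed factor. This has led to modified methods (Wright, 1998; Fischer, 1999; Wu, Wang and Hu, 2026). For (P), we find that nonunique multipliers do not prevent superlinear convergence, and that unique multipliers do not ensure quadratic convergence.

Our three results hold under Assumptions (A1)–(A5) below. These include a second-order condition on the critical cone for one multiplier, and a Slater condition which is automatic in case (M). Subproblem solutions are taken in a fixed neighborhood of $u^*$.

1. In both cases, the unmodified method converges locally Q-superlinearly, with no assumption on the active sets (Theorem 5.1).
2. In case (M), the bound
$$|S_1^\sigma\cap S_2^\sigma|\le C\sigma^\alpha\quad\text{for all }\sigma>0\tag{O$_\alpha$}$$
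with $\alpha\in(0,1]$ gives the order $1+\alpha$ (Theorem 5.2). No larger order follows from (O$_\alpha$) if $N=3$ and $0<\alpha<1$, or if $N=2$ and $1/3\le\alpha<1$. This is so even with disjoint active sets, unique multipliers and strict complementarity (Theorem 6.1).
3. There is a problem of type (M) with $N=3$ and a convergent SQP sequence of R-order exactly one (Theorem 7.1).

The first result rests on unique continuation, which implies that the Hessian of the Lagrangian on the critical cone does not depend on the multiplier. The division of the proof into an existence statement and an estimate for all nearby stationary points follows Bonnans (1994). Measure conditions resembling (O$_\alpha$) are familiar from bang-bang problems (Wachsmuth and Wachsmuth, 2011).

Sections 2 and 3 contain the assumptions and the unique continuation argument. Section 4 examines one SQP step, and Section 5 proves convergence. The examples are constructed in Sections 6 and 7, and Section 8 comments on the scope of the results. Two auxiliary lemmas are proved in the Appendix.

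We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the scalar product and norm of $L^2(\Omega)$, and $\|\cdot\|_p$ for the norm of $L^p(\Omega)$. A set $E$ has measure $|E|$ and indicator function $1_E$. We put $Y=H^2(\Omega)\cap H_0^1(\Omega)$ and $X=Y\times L^2(\Omega)$. The letters $c,C$ denote generic positive constants.

## 2. Assumptions and the linearized state equation

**(A1)** $\Omega$ is a bounded domain, convex or of class $C^{1,1}$. Moreover, $\nu>0$, $u_d\in L^\infty(\Omega)$, and (M) or (S) holds.

**(A2)** $Ay=-\operatorname{div}(A_0\nabla y)+a_0y$, where $A_0$ is Lipschitz continuous and uniformly elliptic and $a_0\in L^\infty(\Omega)$. The associated bilinear form is coercive on $H_0^1(\Omega)$.

**(A3)** $d$ and $\psi$ are measurable in $\xi$ and $C^2$ in $y$. Their derivatives of order $0,1,2$ at $y=0$ are bounded. Their second derivatives are locally Lipschitz in $y$, uniformly in $\xi$. Finally, $d_y\ge0$.

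We usually omit the argument $\xi$. The formal adjoint of $A$ is $A^\star$.

**Lemma 2.1** *For $0\le V\in L^\infty(\Omega)$, the operators $A+V$ and $A^\star+V$ are isomorphisms from $Y$ onto $L^2(\Omega)$. Their inverses preserve nonnegativity, and are bounded and Lipschitz in $V$ on bounded subsets of $L^\infty(\Omega)$. By transposition, the inverses extend to compact operators from the finite measures on $\overline\Omega$ into $L^2(\Omega)$.*

*Proof.* Use $H^2$ regularity (Grisvard, 1985) and the resolvent identity. Nonnegativity follows by testing with the negative part. The last claim is dual to the compact embedding $Y\hookrightarrow C(\overline\Omega)$. ∎

## 3. Optimality conditions and the set of multipliers

Fix $x^*=(y^*,u^*)\in X$ satisfying (1.1) and (1.2). Put $L=A+d_y(y^*)$ and $g^*=\varepsilon u^*+y^*-y_c$.

We consider triples $\lambda=(p,\mu_1,\mu_2)$ with $p,\mu_1\in L^2(\Omega)$. The component $\mu_2$ lies in $L^2(\Omega)$ in case (M) and is a finite measure in case (S). Complementarity at a point $(y,u)$ means

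$$(\mu_1,\tilde u-u)\ge0\quad\forall\tilde u\in U_{ad},\qquad\mu_2\ge0,\qquad\langle\mu_2,\varepsilon u+y-y_c\rangle=0.\tag{3.1}$$

Let $\Lambda$ be the set of triples which satisfy (3.1) at $x^*$ and

$$L^\star p+\psi_y(y^*)=\mu_2,\qquad\nu(u^*-u_d)-p=\mu_1+\varepsilon\mu_2.\tag{FON}$$

Let $\mathcal P\subset L^2(\Omega)$ be the set of their first components.

**(A4)** $\Lambda\neq\emptyset$, and there are $u_s\in U_{ad}$ and $\sigma_0>0$ with $\varepsilon u_s+y^*+L^{-1}(u_s-u^*)-y_c\ge\sigma_0$.

In case (M) one can always take $u_s=u^*+1$. For $(z,v)\in X$ define

$$\ell_\lambda(z,v)=(\mu_1,v)+\langle\mu_2,\varepsilon v+z\rangle,\qquad H_p(z,v)=\nu\|v\|^2+\int_\Omega\big(\psi_{yy}(y^*)+d_{yy}(y^*)p\big)z^2.$$

Let $\lambda\in\Lambda$. Then $\ell_\lambda(z,v)\ge0$ if $x^*+(z,v)$ satisfies (1.2), and $\ell_\lambda(z,v)=f'(x^*)(z,v)$ if $Lz=v$.

The **critical cone** $\mathcal C$ consists of all $(z,v)\in X$ with $Lz=v$, $f'(x^*)(z,v)=0$ and the following signs:

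- $v\ge0$ where the lower control bound is active, and $v\le0$ where the upper one is;
- $\varepsilon v+z\ge0$ on $\{g^*=0\}$, almost everywhere in case (M) and everywhere in case (S).

For such directions both integrands in $\ell_\lambda$ are nonnegative. Hence

$$\mu_1v=0\ \text{ a.e.},\qquad\varepsilon v+z=0\ \ \mu_2\text{-a.e.}\qquad\text{for all }\lambda\in\Lambda,\ (z,v)\in\mathcal C.\tag{3.2}$$

**(A5)** For some $p\in\mathcal P$, we have $H_p>0$ on $\mathcal C\setminus\{0\}$.

**Remark 3.1** Suppose that $x^*+(z_n,v_n)$ satisfies (1.2), $v_n\ne0$, and
$$\|Lz_n-v_n\|+\ell_\lambda(z_n,v_n)=o(\|v_n\|)$$
for some $\lambda\in\Lambda$. Then a subsequence of $(z_n,v_n)/\|v_n\|$ converges weakly in $X$, and its first component converges uniformly. The sign conditions are weakly closed, so the limit lies in $\mathcal C$.

We need the following form of unique continuation. Let $\Omega'\subset\Omega$ be open and connected, and let $q\in H^2_{loc}(\Omega')$ satisfy $|A^\star q|\le C|q|$. If $q$ vanishes on a set of positive measure, then $q=0$. Indeed, $q$ has a zero of infinite order at a density point of that set (de Figueiredo and Gossez, 1992), and strong unique continuation holds for Lipschitz leading coefficients (Garofalo and Lin, 1987). The skew part of $A_0$ only contributes a bounded first-order term, which affects neither step.

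**Theorem 3.1** *Let $p,p'\in\mathcal P$ and $(z,v)\in\mathcal C$. Then $(p-p')z=0$ a.e. in $\Omega$. In particular, (A5) holds for every $p\in\mathcal P$ if it holds for one.*

*Proof.* Let $\lambda,\lambda'\in\Lambda$ be corresponding triples and put $q=p-p'$. Then

$$L^\star q=\mu_2-\mu_2',\qquad -q=\mu_1-\mu_1'+\varepsilon(\mu_2-\mu_2').\tag{3.3}$$

Let $\Omega'$ be a component of the open set $\{z\ne0\}$. We claim that, for some bounded $V\ge0$,

$$L^\star q+Vq=0\ \text{ in }\Omega',\qquad Lz+Vz=0\ \text{ a.e. in }\Omega'\cap\{q\ne0\}.\tag{3.4}$$

In case (M), let $E=\{\mu_2+\mu_2'>0\}$ and $V=1_E/\varepsilon$. On $E\cap\Omega'$, (3.2) gives $v=-z/\varepsilon\ne0$. Hence $\mu_1=\mu_1'=0$ and $\mu_2-\mu_2'=-q/\varepsilon$ there. On $\Omega'\setminus E$ we have $L^\star q=0$. At points of this set with $q\ne0$, one of $\mu_1,\mu_1'$ is nonzero, so $v=0$. This proves (3.4), and $q\in Y$ by Lemma 2.1.

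In case (S), take $V=0$. By (3.2), $\mu_2$ and $\mu_2'$ vanish on $\Omega'$, and $v=0$ wherever $q\ne0$. Again (3.4) follows. For $\varphi\in C_c^\infty(\Omega')$ and $\zeta\in Y$ we have
$$|(\varphi q,L\zeta)|=|(q,\varphi L\zeta-L(\varphi\zeta))|\le C\|\zeta\|_{H^1}.$$
Thus $q\in H^1_{loc}(\Omega')$, and $q\in H^2_{loc}(\Omega')$ by interior regularity.

Suppose that $q\ne0$ a.e. in $\Omega'$. Testing the second equation in (3.4) with $z1_{\Omega'}\in H_0^1(\Omega)$ gives $z=0$ in $\Omega'$, a contradiction. So $q$ vanishes on a subset of $\Omega'$ of positive measure. By unique continuation it vanishes in all of $\Omega'$. ∎

## 4. The SQP method

We assume (A1)–(A5) in this section and the next. Since $f$ is quadratic in $u$, the SQP subproblem depends only on the current state $\hat y\in L^\infty(\Omega)$ and adjoint state $\hat p\in L^2(\Omega)$. Up to a constant, it is

$$\text{Minimize }(\psi_y(\hat y),y-\hat y)+\frac12\int_\Omega\big(\psi_{yy}(\hat y)+d_{yy}(\hat y)\hat p\big)(y-\hat y)^2+\frac\nu2\|u-u_d\|^2\tag{QP}$$

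subject to (1.2) and $Ay+d(\hat y)+d_y(\hat y)(y-\hat y)=u$, $y\in Y$.

Put $\hat L=A+d_y(\hat y)$. A **stationary point** of (QP) is a feasible pair $(y,u)$ with a triple $\lambda$ satisfying (3.1) and

$$\hat L^\star p+F=\mu_2,\qquad\nu(u-u_d)-p=\mu_1+\varepsilon\mu_2,\tag{4.1}$$

where $F=\psi_y(\hat y)+(\psi_{yy}(\hat y)+d_{yy}(\hat y)\hat p)(y-\hat y)$. The iterate $(x^{n+1},\lambda^{n+1})$ is a stationary point of (QP) for $(\hat y,\hat p)=(y^n,p^n)$.

We abbreviate
$$e=\hat y-y^*,\qquad t=\|e\|_\infty,\qquad z=y-y^*,\qquad v=u-u^*.$$
With $\delta=d(y^*)-d(\hat y)+d_y(\hat y)e$, the linearized state equation reads $\hat Lz=v+\delta$. For $t\le1$ this gives

$$\|\delta\|_\infty\le Ct^2,\qquad\|z\|_Y\le C(\|v\|+t^2),\qquad\|Lz-v\|\le C(t\|v\|+t^2).\tag{4.2}$$

On bounded sets of controls, the linearized states for $\hat y$ and for $y^*$ differ uniformly by $O(t)$. In particular, for small $t$ the control $u_s$ is feasible for (QP) with margin $\sigma_0/2$.

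**Lemma 4.1**

*(a) For small $t$, every local solution of (QP) is part of a stationary point.*

*(b) For small $t$ and $\hat p,u$ bounded in $L^2(\Omega)$, the multipliers of stationary points are bounded. In case (M), they are bounded in $L^\infty(\Omega)$.*

*(c) Consider stationary points with $t_n\to0$, $\hat p_n$ bounded and $u_n\to u^*$ in $L^2(\Omega)$. Then a subsequence of $p_n$ converges in $L^2(\Omega)$ to an element of $\mathcal P$. Moreover, $\mathcal P$ is compact.*

*Proof.* Let $\Gamma=\nu(u-u_d)+(\hat L^\star)^{-1}F$ be the reduced gradient. System (4.1) is equivalent to

$$\Gamma=\mu_1+\varepsilon\mu_2+(\hat L^\star)^{-1}\mu_2.\tag{4.3}$$

(a) In case (S) this is the multiplier rule under Slater's condition (Casas, 1986). In case (M), a local solution $u$ minimizes $(\Gamma,\cdot)$ on the convex feasible set. Let $u_j$ minimize
$$(\Gamma,\tilde u)+\tfrac12\|\tilde u-u\|^2+\tfrac j2\|(\varepsilon\tilde u+y(\tilde u)-y_c)_-\|^2$$
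over $\tilde u\ge0$, where $y(\tilde u)$ is the linearized state. Comparison with $u$ shows that $u_j$ is bounded, that its weak limits are feasible, and then that $u_j\to u$. The optimality condition is (4.3) with $\Gamma+u_j-u$ on the left. The three terms on the right are nonnegative, hence bounded in $L^2(\Omega)$. Their weak limits satisfy (4.3) and (3.1).

(b) In case (S), testing (4.3) with $u_s-u$ gives $\sigma_0\mu_2(\overline\Omega)/2\le(\Gamma,u_s-u)$. In case (M), we have $p\ge-(\hat L^\star)^{-1}F\ge-C$. Where $\mu_1+\mu_2>0$, the control equals $0$ or $(y_c-y)/\varepsilon$. Thus (4.1) gives $0\le\mu_1+\varepsilon\mu_2\le C$. In both cases the remaining bounds follow from (4.1).

(c) By (b), a subsequence of $\mu_{2,n}$ converges weakly-$*$. By Lemma 2.1, $p_n$ then converges in $L^2(\Omega)$. Since $(y_n,u_n)\to x^*$ in $X$, we can pass to the limit in (3.1) and (4.1). The choice $\hat y_n=y^*$, $u_n=u^*$ gives compactness of $\mathcal P$. ∎

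**Lemma 4.2** *Let $r_1>0$. If $t+\operatorname{dist}(\hat p,\mathcal P)$ is small enough, then (QP) has a local solution with $\|v\|\le r_1$.*

*Proof.* By compactness of $\mathcal P$, it suffices to consider sequences $t_n\to0$ and $\hat p_n\to\tilde p\in\mathcal P$. The reduced objectives $j_n$ converge, uniformly on bounded sets, to the objective $j$ of the subproblem at $(y^*,\tilde p)$. Fix $\lambda\in\Lambda$, and let $c$ be the constant of Lemma A.1. For feasible points of the limit problem with $\|v\|\le c$,

$$j(u)-j(u^*)=\ell_\lambda(z,v)+\tfrac12H_{\tilde p}(z,v)\ge\tfrac c2\|v\|^2.$$

Each $j_n$ is weakly lower semicontinuous. Let $u_n$ minimize it over the feasible controls with $\|v\|\le c/2$.

By the Slater condition, there are $\tau_n\to0$ such that $\Pi_nu=u+\tau_n(u_s-u)$ maps the feasible points of either problem in this ball to feasible points of the other. In particular, $u_n$ exists for large $n$, and
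$$\tfrac c2\|\Pi_nu_n-u^*\|^2\le j(\Pi_nu_n)-j(u^*)\le j_n(u_n)-j_n(\Pi_nu^*)+o(1)\le o(1).$$
Hence $u_n\to u^*$, and the ball constraint is eventually inactive. ∎

**Lemma 4.3** *Let $t\le1$, $\bar\lambda\in\Lambda$, and let $(y,u,\lambda)$ be a stationary point of (QP). Put $\Theta=-(\mu_1,v)+\langle\mu_2,g^*\rangle\ge0$. Then*

$$H_{\hat p}(z,v)+\ell_{\bar\lambda}(z,v)+\Theta\le\int_\Omega d_{yy}(y^*)(\hat p-\bar p)ez+C\big(t^2\|p-\bar p\|+t^2\|z\|_\infty+t\|z\|_\infty^2\big),\tag{4.4}$$

*where $C$ is uniform for $\hat p$ in bounded subsets of $L^2(\Omega)$.*

*Proof.* Complementarity gives $\ell_\lambda(z,v)=-\Theta$. Subtract (FON) from (4.1), test with $(z,v)$, and use $\hat Lz=v+\delta$. This yields

$$-\Theta-\ell_{\bar\lambda}(z,v)=\nu\|v\|^2+(p-\bar p,\delta)+\big(\bar p\,(d_y(\hat y)-d_y(y^*))+F-\psi_y(y^*),z\big).$$

By Taylor's formula, the last scalar product equals
$$\int_\Omega\big(\psi_{yy}(y^*)+d_{yy}(y^*)\hat p\big)z^2+\int_\Omega d_{yy}(y^*)(\bar p-\hat p)ez+O\big(t^2\|z\|_\infty+t\|z\|_\infty^2\big).$$
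The bound on $\delta$ in (4.2) finishes the proof. ∎

## 5. Local convergence analysis

**Lemma 5.1** *For every $\eta>0$ there is $r_1>0$ such that every stationary point of (QP) with $\max\{t,\operatorname{dist}(\hat p,\mathcal P),\|v\|\}\le r_1$ satisfies $\|(z,v)\|_X\le\eta t$.*

*Proof.* By (4.2), it is enough to bound $\|v\|$. Suppose there are stationary points with $\|v_n\|>\eta t_n$, $\|v_n\|\to0$ and $\operatorname{dist}(\hat p_n,\mathcal P)\to0$. By Lemma 4.1(c), we may assume $\hat p_n\to\tilde p$ and $p_n\to\bar p$, with both limits in $\mathcal P$. We apply (4.4) with a triple $\bar\lambda$ belonging to $\bar p$, the limit of the *new* adjoint states.

By (4.2) and (4.4), $\|Lz_n-v_n\|$ and $\ell_{\bar\lambda}(z_n,v_n)$ are $O(\|v_n\|^2)$. By Remark 3.1, along a subsequence, $z_n/\|v_n\|$ converges uniformly to the first component $\bar z$ of a critical direction. Theorem 3.1 gives $(\tilde p-\bar p)\bar z=0$.

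Since $e_n/\|v_n\|$ is bounded in $L^\infty(\Omega)$, the integral in (4.4) is $o(\|v_n\|^2)$. So are the other terms on the right, because $p_n\to\bar p$. Hence
$$H_{\tilde p}(z_n,v_n)+\ell_{\bar\lambda}(z_n,v_n)\le o(\|v_n\|^2),$$
which contradicts Lemma A.1. ∎

**Theorem 5.1** *Assume (A1)–(A5), in case (M) or (S). There are $r_0,r_1>0$ with the following property. Let $\|y^0-y^*\|_\infty+\operatorname{dist}(p^0,\mathcal P)\le r_0$, and in each step choose any stationary point with $\|u^{n+1}-u^*\|\le r_1$. Such a point always exists and can be taken to be a local solution of (QP). Then $x^n\to x^*$ in $X$, $\operatorname{dist}(p^n,\mathcal P)\to0$, and*

$$\|x^{n+1}-x^*\|_X\le\eta_n\|y^n-y^*\|_\infty\quad\text{with }\eta_n\to0.$$

*In particular, $x^n$ converges Q-superlinearly in $X$.*

*Proof.* By Lemma 5.1, choose $r_1$ so that its hypotheses imply $\|z\|_\infty+\|v\|\le t/2$. Choose $r'\le r_1$ so that Lemmas 4.1(a) and 4.2 apply whenever $t$ and $\operatorname{dist}(\hat p,\mathcal P)$ are at most $r'$. By Lemma 4.1(c), there is $r_0\le r'$ such that the additional bound $t\le r_0$ implies $\operatorname{dist}(p,\mathcal P)\le r'$.

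By induction, the iteration is well defined, with $\|y^n-y^*\|_\infty\le2^{-n}r_0$ and $\operatorname{dist}(p^n,\mathcal P)\le r'$. Lemma 4.1(c) gives $\operatorname{dist}(p^n,\mathcal P)\to0$. Lemma 5.1 therefore applies eventually for every $\eta>0$. ∎

The number $r'$ in this proof can be made arbitrarily small by reducing $r_0$.

**Theorem 5.2** *Assume (A1)–(A5) in case (M), and (O$_\alpha$) for some $\alpha\in(0,1]$. Then $\Lambda$ consists of one triple $\lambda^*$. If $r_0$ is small enough, the sequences of Theorem 5.1 satisfy*

$$E_{n+1}\le CE_n^{1+\alpha},\qquad E_n:=\|x^n-x^*\|_X+\|p^n-p^*\|^{1/\alpha}.$$

*For $\alpha=1$, the convergence is Q-quadratic in $X\times L^2(\Omega)$.*

*Proof.* By (O$_\alpha$), $g^*>0$ a.e. on $\{u^*=0\}$. Hence (3.3) becomes $L^\star q+\varepsilon^{-1}1_{\{u^*>0\}}q=0$. Thus $q=0$, and the multiplier is unique.

Consider one step, and put $q=p-p^*$ and $\hat q=\hat p-p^*$. If $t=0$, the step returns $(x^*,\lambda^*)$. So let $t>0$, with $t+\|\hat q\|$ small. We have $|H_{\hat p}-H_{p^*}|(z,v)\le C\|\hat q\|\|z\|_\infty^2$. Combining (4.4), Lemma A.1, (4.2) and Young's inequality gives

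$$\|v\|^2+\Theta\le Ct^2\big(\|q\|+t^2+\|\hat q\|^2\big),\qquad\Theta=(\mu_1,u^*)+(\mu_2,g^*).\tag{5.1}$$

Subtracting the adjoint equations gives
$$\hat L^\star q=\mu_2-\mu_2^*+F_0,\qquad\|F_0\|\le C\big(\|v\|+t^2+t\|\hat q\|\big).$$
For $\sigma>0$ we split $\Omega$ into three sets.

- On $\Omega\setminus S_1^\sigma$ we have $\mu_1^*=0$, so $\varepsilon(\mu_2-\mu_2^*)=\nu v-q-\mu_1$. The integral of $\mu_1$ over this set is at most $\Theta/\sigma$.
- On $S_1^\sigma\setminus S_2^\sigma$ we have $\mu_2^*=0$. The integral of $\mu_2$ over this set is at most $\Theta/\sigma$.
- On $S_1^\sigma\cap S_2^\sigma$, the integral of $|\mu_2-\mu_2^*|$ is at most $C\sigma^\alpha$, by Lemma 4.1(b).

Move $\varepsilon^{-1}1_{\Omega\setminus S_1^\sigma}q$ to the left, where it acts as a nonnegative potential. The $L^1$–$L^2$ bound of Lemma 2.1 yields
$$\|q\|\le C\big(\|v\|+t^2+t\|\hat q\|+\sigma^\alpha+\Theta/\sigma\big),$$
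with $C$ independent of $\sigma$. Take $\sigma=C_1t^2$ and insert (5.1). For a large fixed $C_1$, the terms containing $\|q\|$ can be absorbed. Using (5.1) and (4.2) once more, we obtain

$$\|q\|\le C\big(t^{2\alpha}+\|\hat q\|^2\big),\qquad\|(z,v)\|_X\le Ct\big(t^\alpha+\|\hat q\|\big).$$

Since $t\le CE_n$ and $\|\hat q\|\le E_n^\alpha$, the assertion follows. ∎

## 6. Optimality of the exponent

In the examples, the active sets approach each other along a circle. The linearization error, of size $t^2$, leaves an oscillating trace near this circle, which the distant free controls cannot cancel. The subproblem reduces the resulting violation by adding a state that vanishes to order $k$ on the circle. The amplitude of this state must be much larger than $t^2$.

### The construction

Fix $\varepsilon>0$ and $0<\alpha<\alpha'<1$, with $\alpha\ge1/3$ if $N=2$. Choose $\gamma\in(\alpha,\alpha')$ and put $\theta=2\gamma/(1-\gamma)$. Let $k=1$ if $N=2$, and let $k\ge2/\theta$ be an integer if $N=3$. In both cases $\theta k\ge N-1$. Choose $\eta>0$ so small that

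$$\frac{2\gamma-2\eta}{\alpha}>2+\eta,\qquad\gamma+\eta+\frac{2\eta}\theta<\alpha',\qquad(1+\alpha')(1+2\eta)<2.\tag{6.1}$$

In particular, $\eta<\gamma$.

Let $\Omega=\{|\xi|<2\}$ and $A=-\Delta$. Put $c_0=1+1/\varepsilon$ and $L_0=-\Delta+c_0$. Write $\xi_1+i\xi_2=\varrho e^{is}$, and define

- $\xi'=\varrho-1$ and $P=\xi'$ if $N=2$;
- $\xi'=(\xi_3,\varrho-1)$ and $P=\operatorname{Re}\,(\xi_3+i(\varrho-1))^k$ if $N=3$.

Then $r=|\xi'|$ is the distance to the unit circle.

The Cauchy–Kovalevskaya theorem gives an $s$-independent solution of $L_0Z=0$ near the circle with the same Cauchy data on $\{\varrho=1\}$ as $P$. Since $P$ is harmonic in $\xi'$, comparison of Taylor coefficients shows that $Z=P+O(r^{k+1})$. For any sufficiently small $R\le1/12$, we may cut $Z$ off so that
$$Z\in C_c^\infty(\{r<2R\}),\qquad L_0Z=0\ \text{ in }D:=\{r<R\}.$$

For small $h\le\eta R/1000$, define $K=\{2h<r<3h\}$ and

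$$B=\Big\{r<h,\ \ |P|\ge r^k/2,\ \ r\in\bigcup_{j\ge1}\big(2^{-j},\,2^{-j}+2^{-j(\theta k-N+2)}\big)\Big\}.$$

Put $\chi=1_B\operatorname{sgn}P$ and $B^\pm=\{\chi=\pm1\}$. If $h$ is small enough, then

$$\chi Z\ge r^k/4\ \text{ on }B,\qquad c\,\omega^{\theta k}\le|B\cap\{r<\omega\}|\le C\omega^{\theta k}\quad(0<\omega\le h).\tag{6.2}$$

Let
$$b=r^{\theta k/\alpha},\qquad\kappa=1_K\sum_{j\ge1}2^{-j}\cos(4^js).$$
Choose a smooth function $d_0$ with $|d_0'|\le1$ and $d_0(y)=y^2/2$ for $|y|\le1/2$.

The **cell** $G$ is $\Omega$ for Theorem 6.1 and $\{r<2R\}$ for Section 7. Put $I=G\setminus D$. We take $\nu=1$, $y^*=0$, and the following data on $G$, where $U>0$ is fixed in Lemma 6.1:

$$\begin{aligned}u^*&=\varepsilon^{-1}b1_{B^-}+U1_I,&u_d&=u^*-1_D,\qquad y_c=-\chi b-1_{G\setminus B},\\ \psi&=\varepsilon^{-1}1_{B^-}\,y,&d&=u^*+(c_0-\varepsilon^{-1}1_{B^-})\,y+\kappa\,d_0(y).\end{aligned}\tag{6.3}$$

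Then $d_y\ge0$, and (FON) holds with
$$p^*=0,\qquad\mu_1^*=1_{D\setminus B^-},\qquad\mu_2^*=\varepsilon^{-1}1_{B^-}.$$
Moreover, $H_{p^*}(z,v)=\|v\|^2$.

For $G=\Omega$, the active sets are $D\setminus B^-$ and $B^-$. For $\sigma<1$, the set $S_1^\sigma\cap S_2^\sigma$ lies in $B\cap\{b\le(1+\varepsilon)\sigma\}$. So (6.2) implies (O$_\alpha$).

### Analysis of one step

Since $y^*=p^*=0$, we write $(e,\hat q)$ for the old state and adjoint state and $(z,q)$ for the new ones. Throughout we suppose

$$\|e\|_\infty\le\tfrac12,\qquad\|z\|_\infty\le\tfrac12,\qquad\|\kappa\hat q\|_\infty\le\tfrac12.\tag{6.4}$$

**Lemma 6.1** *The subproblem is strictly convex, and $|q|,\mu_1,\mu_2\le C_0$, with $C_0$ depending only on $\varepsilon$. If $U=C_0+1$, then $\mu_2=0$ on $G\setminus B$ and $\mu_1=0$ on $I$.*

*Proof.* The first Dirichlet eigenvalue of $\Omega$ exceeds $1$, so $\|\hat L^{-1}v\|\le\|v\|$. With (6.4), this gives strict convexity.

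The bounds follow as in Lemma 4.1(b). That argument uses only (6.4) and
$$\hat L^{-1}1\le1,\qquad|\psi_y|\le c_0,\qquad\psi_{yy}=0,\qquad y_c\le1,\qquad u_d\ge-1-\varepsilon.$$
On $G\setminus B$ the mixed constraint is inactive, since $y_c=-1$. At a point of $I$ with $\mu_1>0$ we would have $u=0$ and $\mu_1=-U-q<0$, which is impossible. ∎

We fix this value of $U$. In the rest of this section, we use the notation

$$t=\|e\|_{L^2(K)},\qquad t_+=\|z\|_{L^2(K)}.$$

We say that $(e,\hat q)$ has **property (H)** if $t>0$, $\|\hat q\|_{L^\infty(K)}\le t^\gamma$, and

$$\|e-L_0^{-1}w_0\|_{L^2(K)}\le t^{1+2\eta}\quad\text{for some }w_0\text{ that vanishes outside }I\text{ and has }\|w_0\|\le1.$$

**Proposition 6.1** *There is $\bar t>0$ such that the following holds. Assume (6.4), $z1_G\in Y$, and property (H) with $t\le\bar t$. Then $t^{1+\alpha'}\le t_+\le t$, and $(z,q)$ has property (H).*

*Proof.* We replace $z,v,\kappa$ by their products with $1_G$. Put
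$$w=v+\varepsilon^{-1}1_{B^-}z,\qquad M=\mu_21_{B^+}+\varepsilon^{-1}\mu_11_{B^-},\qquad\mu=\mu_1+\varepsilon\mu_2-\varepsilon M.$$
Substituting (6.3) into the optimality system gives

$$L_0z=w+F_1\ \text{ in }\Omega,\qquad F_1:=\kappa\big(\tfrac12e^2-ez\big),\tag{6.5}$$

$$L_0q=\chi M+F_2\ \text{ in }G,\qquad F_2:=\varepsilon^{-1}1_{B^-}v-\kappa\big(eq+\hat q(z-e)\big),\tag{6.6}$$

$$v+1-q=\mu+\varepsilon M\ \text{ in }D,\qquad v=q\ \text{ in }I,\tag{6.7}$$

$$w\ge0,\ \ \mu w=0\ \text{ in }D,\qquad\varepsilon w+\chi z+b\ge0,\ \ M(\varepsilon w+\chi z+b)=0\ \text{ in }B.\tag{6.8}$$

Also $0\le M\le C$. Since $\hat Lz=v+\kappa e^2/2$, Lemma 2.1 gives $\|z\|\le C(\|v\|+t^2)$.

*Step 1: upper bounds.* Let $\beta=\|q\|_{L^\infty(K)}\le C_0$. Multiplying (6.7) by $w$ and using (6.8), we find
$$(v-q,w)+\|w\|_{L^1(D)}+(\chi M,z)\le0.$$
We compute $(\chi M,z)$ from $(L_0q,z)=(q,L_0z)$ and obtain
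$$\|v\|^2+\|w\|_{L^1(D)}\le-\tfrac12(q,\kappa e^2)-(\kappa\hat q(z-e),z).$$
For small $t$, property (H) and Young's inequality give

$$\|v\|^2+\|w\|_{L^1(D)}\le Ct^2(\beta+t^{2\gamma}),\qquad\|v\|+\|F_2\|\le Ct(\beta^{1/2}+t^\gamma).$$

Now test (6.6) with $Z$. The function $L_0Z$ vanishes outside $I$, and $q=v$ in $I$. Hence $(M,\chi Z)\le Ct(\beta^{1/2}+t^\gamma)$. By (6.2), the set $B\cap\{\chi Z\le t^{1-\gamma}\}$ has measure at most $Ct^{\theta(1-\gamma)}=Ct^{2\gamma}$. Therefore
$$\|M\|_1\le C(t^{2\gamma}+t^\gamma\beta^{1/2}).$$

Let $\varphi$ be a smooth cutoff equal to $1$ for $r\le5R/4$ and to $0$ for $r\ge7R/4$. Since $L_0q=0$ in $I$, Caccioppoli's inequality gives
$$\|L_0(\varphi q)-\varphi L_0q\|\le C\|q\|_{L^2(I)}\le C\|v\|.$$
The Green function of $L_0$ is bounded on $K\times B$, since these sets are at distance at least $h$. Consequently,
$$\beta\le C(\|M\|_1+\|F_2\|+\|v\|)\le C(t^{2\gamma}+t^\gamma\beta^{1/2}).$$
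We conclude that

$$\beta\le Ct^{2\gamma},\qquad\|v\|^2+\|z\|^2+\|w\|_{L^1(D)}\le Ct^{2+2\gamma}.\tag{6.9}$$

*Step 2: the new state near the circle.* By (6.5), $z=z_0+z_1+z_2$, where
$$z_0=L_0^{-1}(1_Iw),\qquad z_1=L_0^{-1}F_1,\qquad z_2=L_0^{-1}(1_Dw).$$
By (6.9) and Lemma 2.1, $\|z_1\|\le Ct^2$ and $\|z_2\|\le Ct^{2+2\gamma}$.

Since $L_0z_0=0$ in $D$, Caccioppoli's inequality with a cutoff varying only in $K$ gives $\|z_0\|_{L^2(\{r<2h\})}\le C\|z_0\|_{L^2(K)}$. Also $L_0(z_0+z_1)=0$ for $r<2h$. Interior regularity therefore yields
$$\|z_0+z_1\|_{C^k(\{r\le h\})}\le C(t_++t^2).$$

Define $\omega$ by $\omega^{\theta k}=t^{2\gamma-2\eta}$, and put $T=B\cap\{r<\omega\}$. Then $|T|\ge ct^{2\gamma-2\eta}$ and $\omega^k=t^{1-\gamma-2\eta/\theta}$.

The function $\chi1_T$ changes sign when $\xi'$ is rotated by $\pi/k$, or reflected if $N=2$. So its integral against any polynomial in $\xi'$ of degree less than $k$, with respect to $d\xi'$, is zero. The volume element is $\varrho\,d\xi'\,ds$. Taylor expansion of $\varrho\,(z_0+z_1)$ in $\xi'$ gives
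$$\Big|\int_T\chi(z_0+z_1)\Big|\le C|T|\,\omega^k(t_++t^2).$$
By (6.8), $|z|\le\chi z+2\varepsilon w+2b$ on $B$. Hence

$$\int_T|z|+\|w\|_{L^1(D)}\le C|T|\big(\omega^k(t_++t^2)+\omega^{\theta k/\alpha}+t^{2+2\eta}\big)\le C|T|\big(\omega^kt_++o(t^{2+\eta})\big).\tag{6.10}$$

The last inequality uses (6.1).

*Step 3: a lower bound for the same quantity.* Choose $m$, a power of $4$, with
$$24\log(1/t)\le mR<96\log(1/t).$$
Let $Q=L_0^{-1}(1_T\cos ms)=Q_m(\xi')\cos ms$. By Lemma A.2 and the choice of $h$,

$$|Q|\le1,\qquad\|Q\|_{L^2(I)}\le Ct^6,\qquad c|T|t^{0.9\eta}\le Q_m\le C|T|\ \text{ on }K.$$

Let $\tilde e$ be the part of $L_0^{-1}w_0$ with frequencies at most $m/3$ in $s$. By Lemma A.2(a), the remaining part has $L^2(K)$ norm at most $\exp(-mR/12)\le t^2$. Thus $\|e-\tilde e\|_{L^2(K)}\le2t^{1+2\eta}$.

On $K$, the function $\kappa\cos ms$ equals $\frac12m^{-1/2}$ plus terms with frequencies at least $3m/4$. The function $\tilde e^2$ has frequencies at most $2m/3$. It follows that
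$$(Q,\kappa\tilde e^2)=\tfrac12m^{-1/2}\int_KQ_m\tilde e^2\ge c\,m^{-1/2}|T|\,t^{2+0.9\eta}.$$
By (6.9), $\|F_1-\kappa\tilde e^2/2\|_1\le C(t^{2+2\eta}+t^{2+\gamma})$. For small $t$ we obtain

$$|T|\,t^{2+\eta}\le(Q,F_1)=(L_0Q,z)-(Q,w)\le\int_T|z|+\|w\|_{L^1(D)}+Ct^6.\tag{6.11}$$

*Step 4: conclusion.* For small $t$, (6.10), (6.11) and (6.1) give
$$t_+\ge c\,t^{2+\eta}\omega^{-k}=c\,t^{1+\gamma+\eta+2\eta/\theta}\ge t^{1+\alpha'}.$$
By (6.9), $t_+\le t$, $\|1_Iw\|\le1$ and $\beta\le Ct^{2\gamma}\le t_+^\gamma$. Finally, $\|z-z_0\|\le Ct^2\le t_+^{1+2\eta}$ by (6.1). So $(z,q)$ has property (H), with $w_0=1_Iw$. ∎

**Theorem 6.1** *Let $\varepsilon>0$ and $0<\alpha<\alpha'<1$. Let $N=3$, or let $N=2$ and $\alpha\ge1/3$. There is a problem of type (M), with $A=-\Delta$ on a ball, that has the following properties.*

1. *(A1)–(A5) and (O$_\alpha$) hold, and $H_{p^*}(z,v)=\|v\|^2$ on $X$.*
2. *The active sets are disjoint. The multipliers are unique and bounded away from zero on their active sets.*
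3. *There are starting points $(y^0,u^*,\lambda^*)$, with $\|y^0-y^*\|_Y$ arbitrarily small, for which all subproblems are strictly convex and SQP converges to $x^*$, but*
$$\|y^n-y^*\|\ge t_0^{(1+\alpha')^n}\quad\text{for all }n$$
*with some $t_0\in(0,1)$. This holds for every choice of subproblem multipliers.*

*Proof.* Take $G=\Omega$. The first two items follow from the construction and Theorem 5.2.

Let $y^0=aZ$ with small $a>0$, and $p^0=0$. This pair has property (H), with $w_0=aL_0Z$. We may assume $\bar t^\gamma\le1/2$. As long as (H) holds with $t\le\bar t$, the subproblem is strictly convex. Its unique solution is then the one provided by Theorem 5.1, so (6.4) holds. Proposition 6.1 applies inductively and gives the lower bound with $t_0=\|y^0\|_{L^2(K)}$. ∎

These problems satisfy every hypothesis of Griesse, Metla and Rösch (2010) except the separation of the security sets.

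## 7. A problem with order one

We now combine infinitely many cells. They are decoupled by a region in which both constraints are strongly active.

**Theorem 7.1** *Let $\varepsilon>0$. There is a problem of type (M), with $A=-\Delta$ on a ball in $\mathbb R^3$, which satisfies (A1)–(A5) and has a multiplier $\lambda^*$ with $H_{p^*}(z,v)=\|v\|^2$, for which the following holds. There are starting points $(y^0,u^*,\lambda^*)$, with $\|y^0-y^*\|_Y$ arbitrarily small, such that all subproblems are strictly convex, $x^n\to x^*$ Q-superlinearly, and*

$$\lim_{n\to\infty}\Big(\log\frac1{\|y^n-y^*\|}\Big)^{1/n}=1.$$

*Proof.* For $j\ge1$, carry out the construction of Section 6 with $\alpha_j=1/(j+2)$, $\alpha_j'=2\alpha_j$ and $R_j\le2^{-j}/12$. Translate it by $2^{-j}$ in the direction of $\xi_3$, and let $r_j$ now denote the distance to the translated circle. The sets $\{r_j<3R_j\}$ are pairwise disjoint and lie in $\Omega$.

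Use the data (6.3) on $G_j=\{r_j<2R_j\}$, and put $\kappa=\sum_j\kappa_j$. On $W=\Omega\setminus\bigcup_jG_j$, set
$$u^*=y_c=0,\qquad d=c_0y,\qquad\psi=y,\qquad u_d=-1-\varepsilon,\qquad\mu_1^*=\mu_2^*=1.$$
Then (A1)–(A5) hold with $y^*=p^*=0$, and the proof of Lemma 6.1 is unchanged.

We claim that there are $\tau_j>0$ such that (6.4) and $t_j:=\|e\|_{L^2(K_j)}\le\tau_j$ for all $j$ imply $z1_{G_j}\in Y$ for all $j$.

By Lemma 6.1, deleting the inequality constraints on all $I_j$ does not change the solution of the subproblem. We write this relaxed problem in terms of the state $\zeta\in Y$. Up to a constant, its objective is

$$J(\zeta)=\sum_jJ_j(\zeta)+\int_W\Big(\tfrac12u^2+u+(\varepsilon u+\zeta)\Big),\qquad J_j(\zeta)=\int_{G_j}\Big(\tfrac12v^2+1_{D_j}w+\tfrac12\kappa\hat q(\zeta-e)^2\Big).$$

Here $u,v,w$ are the affine functions of $\zeta$ given by the linearized state equation.

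Let $\zeta_j$ minimize $J_j$ over $H_0^2(G_j)$, subject to the constraints on $D_j$. On this feasible set, $J_j\ge\frac18\|v\|_{L^2(G_j)}^2-Ct_j^2$. Let $\varphi_j$ be the cutoff from Step 1 of Proposition 6.1. The function $\varphi_j\hat L^{-1}(\kappa_je^2/2)_+$ is feasible, since it is nonnegative and has $v\ge0$ on $D_j$. Its $H^2$ norm is at most $C_jt_j$. Hence $\zeta_j$ exists and $\|\zeta_j\|_{H^2}\le C_jt_j^{1/2}$.

In the interior of $I_j$ we have $L_0^2\zeta_j=0$, with homogeneous clamped conditions on the smooth surface $\{r_j=2R_j\}$. Boundary regularity (Agmon, Douglis and Nirenberg, 1959) bounds the $C^4$ norm of $\zeta_j$ on $\{5R_j/4\le r_j\le2R_j\}$ by $C_jt_j^{1/2}$. So $L_0\zeta_j$ extends from this set to a $C^2$ function $\tilde v_j$ that vanishes for $r_j\ge3R_j$ and has norm at most $C_jt_j^{1/2}$. Choose $\tau_j$ so that
$$\|\zeta_j\|_{H^2}\le2^{-j},\qquad|\tilde v_j|+|L_0\tilde v_j|\le(1+\varepsilon)^{-1}.$$

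Extend each $\zeta_j$ by zero. Then $\bar\zeta=\sum_j\zeta_j\in Y$ is feasible for the relaxed problem. Let $\zeta$ be any other feasible state. Since $\varphi_j\zeta$ is feasible for the $j$-th cell problem, optimality of $\zeta_j$ and Green's formula give

$$J_j'(\zeta_j)(\zeta-\zeta_j)\ge\int_{I_j}L_0\zeta_j\,L_0\big((1-\varphi_j)\zeta\big)=\int_{\{2R_j<r_j<3R_j\}}\big(\zeta L_0\tilde v_j-\tilde v_ju\big).$$

On $W$, feasibility implies $|u|+|\zeta|\le(1+\varepsilon)\big(u+(\varepsilon u+\zeta)\big)$. Summing over $j$, we get $J'(\bar\zeta)(\zeta-\bar\zeta)\ge0$. By strict convexity, $z=\bar\zeta$. This proves the claim.

Start from $p^0=0$ and $y^0=\sum_ja_jZ_j$. Take the $a_j>0$ so small that $\|y^0\|_Y$ is as small as required, (H) holds in every cell, and
$$t_{0,j}:=\|y^0\|_{L^2(K_j)}\le\min\{\tau_j,\bar t_j\}.$$
As in the proof of Theorem 6.1, induction shows that Theorem 5.1 applies, and that Proposition 6.1 applies in every cell at every step. Hence
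$$\|y^n-y^*\|\ge t_{0,j}^{(1+\alpha_j')^n}\quad\text{for all }j,n.$$
The upper limit in the assertion is therefore at most $1+\alpha_j'$ for every $j$. The lower limit is at least $1$, because $y^n\to y^*$. ∎

## 8. Remarks on the scope of the results

Assumption (A5) is weaker than the second-order condition of Griesse, Metla and Rösch (2010), and their separation condition implies (O$_1$). On the other hand, they allow integrands that are not quadratic in $u$, and they measure controls and multipliers in $L^\infty(\Omega)$. Our estimates for the control and the adjoint state are in $L^2(\Omega)$.

The lower bounds concern case (M). We do not determine the best order for $N=2$ and $\alpha<1/3$, nor in case (S).

## Appendix A. Auxiliary results

The first lemma is the usual argument for Legendre forms; compare Bonnans and Shapiro (2000).

**Lemma A.1** *Assume (A1)–(A5), and let $\lambda\in\Lambda$ and $\tilde p\in\mathcal P$. There is $c>0$ such that*
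$$H_{\tilde p}(z,v)+\ell_\lambda(z,v)\ge c\|v\|^2-c^{-1}\|Lz-v\|^2$$
*for all $(z,v)\in X$ such that $\|v\|\le c$ and $x^*+(z,v)$ satisfies (1.2).*

*Proof.* Suppose that $(z_n,v_n)$ violates the inequality for $c=1/n$. We have $\ell_\lambda(z_n,v_n)\ge0$ and
$$H_{\tilde p}(z_n,v_n)\ge-C\big(\|v_n\|^2+\|Lz_n-v_n\|^2\big).$$
So $v_n\ne0$ for large $n$, $\|Lz_n-v_n\|=o(\|v_n\|)$, and $\ell_\lambda(z_n,v_n)=O(\|v_n\|^2)$.

Remark 3.1 gives a normalized limit $(z,v)\in\mathcal C$ with $\|v\|\le1$. Dividing the violated inequality by $\|v_n\|^2$ and passing to the limit yields
$$\nu+\int_\Omega\big(\psi_{yy}(y^*)+d_{yy}(y^*)\tilde p\big)z^2\le0.$$
Thus $H_{\tilde p}(z,v)\le0$. By (A5) and Theorem 3.1, $z=0$. Then $\nu\le0$, a contradiction. ∎

The second lemma uses the notation of Section 6. Part (a) is a weighted estimate of the type of Agmon (1982).

**Lemma A.2**

*(a) If $g\in L^2(\Omega)$ contains only frequencies of modulus at least $n$ in $s$, then*
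$$\|\exp(\pm nr/2)\,L_0^{-1}g\|\le\|\exp(\pm nr/2)\,g\|.$$

*(b) Let $T\subset\{r<h\}$ be measurable and invariant under rotation in $s$. For large integers $m$, the function $Q=L_0^{-1}(1_T\cos ms)$ has the form $Q_m(\xi')\cos ms$, and*
$$|Q|\le1,\qquad\|Q\|_{L^2(\{r\ge R\})}\le C\exp(-mR/4),\qquad c|T|\exp(-9mh)\le Q_m\le C|T|\ \text{ on }K.$$
*The constants do not depend on $T$ or $m$.*

*Proof.* (a) Put $\zeta=\exp(\pm nr/2)L_0^{-1}g$. By rotational symmetry, $\zeta$ also has only frequencies of modulus at least $n$. Since $\varrho\le2$, we have $\|\nabla\zeta\|^2\ge\frac{n^2}4\|\zeta\|^2$. Integration by parts gives
$$(\exp(\pm nr/2)g,\zeta)=\|\nabla\zeta\|^2-\tfrac{n^2}4\|\zeta\|^2+c_0\|\zeta\|^2\ge\|\zeta\|^2.$$

(b) The form of $Q$ follows from symmetry. Testing with $(Q_m)_-\cos ms$ shows that $Q_m\ge0$. The pointwise upper bounds follow from $|Q|\le L_0^{-1}1_T$ and $\operatorname{dist}(K,T)\ge h$. The $L^2$ bound follows from (a).

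For the lower bound, put $\tilde Q=\varrho^{1/2}Q_m\ge0$. In $\{|\xi'|<R\}$ it solves
$$-\Delta_{\xi'}\tilde Q+\big((m^2-\tfrac14)\varrho^{-2}+c_0\big)\tilde Q=\varrho^{1/2}1_{T'},$$
where $T'$ is the cross-section of $T$. For large $m$, this implies $(-\Delta_{\xi'}+4m^2)\tilde Q\ge\frac121_{T'}$.

Let $\Phi$ be the decreasing radial fundamental solution of $-\Delta_{\xi'}+4m^2$. Thus $\Phi(a)=\exp(-2ma)/(4m)$ if $N=2$, and $\Phi(a)=K_0(2ma)/(2\pi)$ if $N=3$, with the modified Bessel function $K_0$. The comparison principle in $\{|\xi'|<R\}$ gives
$$\tilde Q(\xi')\ge\frac12\int_{T'}\big(\Phi(|\xi'-\xi''|)-\Phi(R-h)\big)\,d\xi''.$$
On $K$ we have $|\xi'-\xi''|\le4h$. Since $\Phi(4h)-\Phi(R-h)\ge\exp(-9mh)$ for large $m$, the claim follows. ∎
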